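# A Short Proof of the Oracle Rate for Debiased Conformal Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Split conformal intervals are valid for any fitted model, but their width depends on the quality of the fit. The main efficiency theorem of Wu, Shang, Tang, Kong, Jiang and Kong states that intervals based on debiased threshold ridge regression approach the oracle width at rate $n^{-\eta}$ when the smallest positive singular value of the design is at least of order $n^\eta$. We give a short, self-contained proof of this rate by counting the calibration scores that estimation error moves across a fixed point. The argument needs no uniform bound on the prediction errors, no empirical process inequality and no comparison of quantile functions. It also accounts for the coefficients discarded by thresholding, whose contribution the original proof takes to be zero. An example shows that this contribution cannot be ignored.

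*Key words and phrases:* Bias correction, conformal prediction, order statistics, threshold ridge regression.

## 1 Introduction

Threshold ridge regression was studied by Shao and Deng (2012) and debiased by Zhang and Politis (2022). Wu et al. (in press) combine it with split conformal prediction in a procedure called DeCThRR. Their main efficiency result, Theorem 3, compares the resulting interval $\widehat C$ with an oracle interval $C_o^*$:

$$\operatorname{Width}(\widehat C)-\operatorname{Width}(C_o^*)=O_p(n^{-\eta}).\tag{1.1}$$

Their Theorem 4 deduces that the symmetric difference of the two intervals has length $o_p(1)$.

The original proof first asserts an error bound at all observations simultaneously. It then compares the distribution functions of the oracle and fitted scores, applies the Dvoretzky–Kiefer–Wolfowitz inequality, and inverts both comparisons by lemmas on Hölder continuous quantile functions. Oracle comparisons of this kind appear in Lei et al. (2018), and Das et al. (2026) obtain finer expansions for smooth noise densities. Zhai, Cheng and Wu (2026) use a shorter reduction: an order statistic moves by no more than the largest prediction error. That reduction does not give (1.1), because the largest error can be of greater order than $n^{-\eta}$ (Example 4).

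We instead fix a calibration point and average over the training noise. An oracle score at distance $z$ from a cutoff crosses it with probability at most $\min(1,\rho^2/z^2)$, where $\rho^2$ bounds the mean squared prediction error. This function has integral $4\rho$. Hence the expected fraction of scores that cross is $O(\rho)$, and Markov's inequality locates the conformal quantile. This single step, Lemma 2, replaces the whole chain of comparisons above.

Several ingredients are borrowed. Integrating a pointwise deviation bound against the mass near a boundary is an idea used for plug-in classifiers by Audibert and Tsybakov (2007), and locating a sample quantile by two counts is classical. The bias–noise decomposition and the union bound for selection follow Zhang and Politis (2022). The moment bound in Lemma 1 is a crude form of the inequality of Whittle (1960), and we prove it directly.

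The statement proved here is taken from the supplement of Wu et al., to which labels such as (S3.6) refer. The body of their article, including the wording of the assumptions in its Section 3.2, was not available to us. Section 2 lists the conditions used in their proof, including those used tacitly. Section 5 shows that (1.1) is false under their Assumptions B1–B6 alone, even in a Gaussian linear model.

## 2 Assumptions and Main Theorem

Split $n$ observations $(X_i,Y_i)$, with row vectors $X_i\in\mathbb R^p$, into a training set and a calibration set of size $N=\Omega(n)$. The training data satisfy $y=\mathbf X\beta+\epsilon$. All probabilities are conditional on $\mathbf X$, and constants do not depend on $n$. Let $\mathbf X^+$ be the Moore–Penrose inverse of $\mathbf X$, let $\lambda_r$ be the smallest positive singular value of $\mathbf X$, and let $\theta=\mathbf X^+\mathbf X\beta$. For a vector $v$, write $v_{\mathcal A}$ for $v$ with its coordinates outside $\mathcal A$ set to zero.

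For $h_n>0$, put $\mathbf H=h_n(\mathbf X^\top\mathbf X+h_n\mathbf I)^{-1}$. The ridge estimator, its debiased version and the selected set are

$$\widehat\theta=(\mathbf X^\top\mathbf X+h_n\mathbf I)^{-1}\mathbf X^\top y,\qquad u=(\mathbf I+\mathbf H)\widehat\theta,\qquad \widehat{\mathcal M}=\{j:|u_j|>a_n\}.$$

The vector $u$ is the estimator whose error is displayed in (S3.13). That identity requires the correction to be applied before thresholding, as in Zhang and Politis (2022). With the opposite order, (1.1) can fail (Example 2).

The calibration scores are $R_i=|Y_i-X_iu_{\widehat{\mathcal M}}|$. Let $k=\lceil(1-\alpha)(N+1)\rceil$, and let $R_{(k)}$ be the $k$th smallest score, taken to be $\infty$ if $k=N+1$. Let $q$ be the $(1-\alpha)$-quantile of the oracle score $Z_i=|Y_i-X_i\theta|$ of a calibration point. The two intervals are

$$\widehat C(x)=[\,xu_{\widehat{\mathcal M}}\pm R_{(k)}\,],\qquad C_o^*(x)=[\,x\theta\pm q\,].$$

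We use two sampling conditions, followed by the six numbered conditions of the supplement.

**C1** The training errors are i.i.d. with mean zero. The calibration pairs and the test pair $(X_{n+1},Y_{n+1})$ are i.i.d. and independent of the training data.

**C2** The distribution function $F$ of $Z_i$ has a density that is at most $L$ everywhere and at least $\ell>0$ on $[q-s_0,q+s_0]$, for some $s_0>0$.

**B1** $\lambda_r=\Omega(n^\eta)$, where $0<\eta\le1$.

**B2** $\|\theta\|=O(n^{\alpha_\theta})$ and $p=O(n^{\alpha_p})$, where $0<\alpha_\theta<4\eta$ and $\alpha_p>0$.

**B3** $\mathbb E|\epsilon_i|^m\le\sigma^m<\infty$ for some even integer $m>\alpha_p/\eta$.

**B4** $h_n=O(n^\delta)$, where $2\delta<3\eta-\alpha_\theta$.

**B5** $a_n\asymp n^{-\alpha_a}$, where $0<\alpha_a<\eta-\alpha_p/m$. With $\mathcal M=\{j:|\theta_j|>a_n\}$ and some $c_a\in(0,1)$, we have $|\theta_j|\ge a_n/c_a$ on $\mathcal M$ and $|\theta_j|\le c_aa_n$ off $\mathcal M$.

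**B6** $\|(X_i)_{\mathcal M}\|\le K$ almost surely for every $i$.

Condition C2 consists of the density bounds used in Lemma 1 and (S3.10) of the supplement. The printed form of B5 has $a_n=O(n^{-\alpha_a})$, but (S3.5) uses the matching lower bound as well. It also defines $\mathcal M$ through an estimator, but its two inequalities force the set given here.

Finally, let $\tau_n\in[0,\infty]$ be the smallest number such that

$$|X_i\theta_{\mathcal M^c}|\le\tau_n\quad\text{almost surely for every }i.$$

This measures the signal that thresholding discards. Inequality (S3.6) has no term for it, so the original argument treats the case $\tau_n=0$. Zhang and Politis (2022) control the corresponding quantity by a separate assumption. We keep it in the bound.

**Theorem.** *Under C1, C2 and B1–B6, the quantities*

$$\big|\operatorname{Width}\{\widehat C(X_{n+1})\}-2q\big|\qquad\text{and}\qquad\operatorname{Leb}\{\widehat C(X_{n+1})\,\triangle\,C_o^*(X_{n+1})\}$$

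*are both $O_p(n^{-\eta}+\tau_n+n^{-1/2})$. If $\tau_n=O(n^{-\eta})$, and either $\eta\le1/2$ or $\mathcal M\ne\emptyset$, then both are $O_p(n^{-\eta})$.*

The second assertion gives (1.1) with no further restriction on the exponents in B1–B5 whenever $\mathcal M\neq\emptyset$. Neither of its two provisos can be deleted (Examples 1 and 3). The first assertion gives Theorem 4 of Wu et al., with a rate, whenever $\tau_n\to0$.

## 3 Lemmas and Proofs

Write $\|W\|_{L^m}=(\mathbb E|W|^m)^{1/m}$.

**Lemma 1.** *For every fixed $v\in\mathbb R^p$,*

$$\|v^\top(u-\theta)\|_{L^m}\le\rho_n\|v\|,\qquad\text{where}\quad\rho_n=\frac{h_n^2\|\theta\|}{\lambda_r^4}+\frac{m\sigma}{\lambda_r}=O(n^{-\eta}).$$

*Proof.* Since $\widehat\theta=(\mathbf I-\mathbf H)\mathbf X^+y$ and $\mathbf X^+y=\theta+\mathbf X^+\epsilon$,

$$u-\theta=-\mathbf H^2\theta+(\mathbf I-\mathbf H^2)\mathbf X^+\epsilon.\tag{3.1}$$

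The vector $\theta$ lies in the row space of $\mathbf X$, on which the eigenvalues of $\mathbf H$ are at most $h_n/\lambda_r^2$. Thus $\|\mathbf H^2\theta\|\le h_n^2\|\theta\|/\lambda_r^4$. Since $0\preceq\mathbf H\preceq\mathbf I$, the matrix multiplying $\epsilon$ has operator norm at most $1/\lambda_r$.

It therefore suffices to show that $\mathbb E(w^\top\epsilon)^m\le(m\sigma)^m$ for unit vectors $w$. Expand the power and group the terms by the partition of $\{1,\dots,m\}$ that records which indices coincide. There are at most $m^m$ partitions. One with a singleton block contributes zero. One with block sizes $b_1,b_2,\ldots\ge2$ contributes at most

$$\prod_j\Big(\mathbb E|\epsilon_1|^{b_j}\sum_i|w_i|^{b_j}\Big)\le\prod_j\sigma^{b_j}=\sigma^m.$$

Finally, $\rho_n=O(n^{2\delta+\alpha_\theta-4\eta}+n^{-\eta})=O(n^{-\eta})$ by B1, B2 and B4. □

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be i.i.d. and satisfy C2. Let $S_1,\dots,S_N$ be random variables, with arbitrary dependence, such that $\mathbb E\{(S_i-Z_i)^2\mid Z_i\}\le\rho^2$. Then, for $0<s\le s_0$,*

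$$\mathbb P\big(|S_{(k)}-q|>s\big)\le\frac{8L\rho+2N^{-1/2}}{\ell s}.$$

*Proof.* Fix $t$. If exactly one of $S_i$ and $Z_i$ is at most $t$, then $|S_i-Z_i|\ge|Z_i-t|$. By Markov's inequality conditional on $Z_i$, this has probability at most

$$L\int_{\mathbb R}\min\Big\{1,\frac{\rho^2}{(z-t)^2}\Big\}\,dz=4L\rho.$$

The fraction of the $Z_i$ that are at most $t$ has mean $F(t)$ and variance at most $1/(4N)$. Hence the fraction $G(t)$ of the $S_i$ that are at most $t$ satisfies

$$\mathbb E|G(t)-F(t)|\le4L\rho+\tfrac12N^{-1/2}.\tag{3.2}$$

If $S_{(k)}>q+s$, then $G(q+s)\le(k-1)/N\le1-\alpha+1/N$, whereas $F(q+s)\ge1-\alpha+\ell s$. If $S_{(k)}<q-s$, then $G(q-s)\ge k/N\ge1-\alpha$, whereas $F(q-s)\le1-\alpha-\ell s$. In either case,

$$|G(q+s)-F(q+s)|+|G(q-s)-F(q-s)|+1/N\ge\ell s.$$

By (3.2), the left side has mean at most $8L\rho+2N^{-1/2}$. Markov's inequality completes the proof. □

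## 4 Proof of the Theorem

**Step 1: Selection.** By B5, every $|\theta_j|$ is at distance at least $(1-c_a)a_n$ from $a_n$. Lemma 1 for the coordinate vectors, Markov's inequality and a union bound give

$$\mathbb P(\widehat{\mathcal M}\ne\mathcal M)\le p\Big\{\frac{\rho_n}{(1-c_a)a_n}\Big\}^m=O\big(n^{\alpha_p-m(\eta-\alpha_a)}\big)=o(1).$$

**Step 2: Width and symmetric difference.** For a calibration or test point, put

$$D_i=X_i(u-\theta)_{\mathcal M},\qquad S_i=|Y_i-X_i\theta-D_i|.$$

The pair $(X_i,Y_i)$ is independent of $u$, and $m\ge2$. Lemma 1 and B6 therefore give $\mathbb E(D_i^2\mid X_i,Y_i)\le K^2\rho_n^2$. Since $|S_i-Z_i|\le|D_i|$, Lemma 2 applies to the calibration points with $\rho=K\rho_n$.

On the event $\widehat{\mathcal M}=\mathcal M$,

$$X_iu_{\widehat{\mathcal M}}-X_i\theta=D_i-X_i\theta_{\mathcal M^c}.\tag{4.1}$$

On this event $|R_i-S_i|\le\tau_n$ for all $i$, so $S_{(k)}-\tau_n\le R_{(k)}\le S_{(k)}+\tau_n$. Consequently, for $0<s\le s_0$,

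$$\mathbb P\big(|R_{(k)}-q|>\tau_n+s\big)\le\mathbb P(\widehat{\mathcal M}\ne\mathcal M)+\frac{8LK\rho_n+2N^{-1/2}}{\ell s}.$$

Taking $s$ to be a large multiple of $n^{-\eta}+n^{-1/2}$ proves the first assertion for the width $2R_{(k)}$.

The symmetric difference of two intervals is no longer than the sum of the distances between corresponding endpoints. When $\widehat{\mathcal M}=\mathcal M$, (4.1) bounds this sum by $2(|D_{n+1}|+\tau_n+|R_{(k)}-q|)$. Since $D_{n+1}=O_p(n^{-\eta})$, the same rate follows.

**Step 3: Absorbing $n^{-1/2}$.** It remains to show that $\tau_n=O(n^{-\eta})$ and $\mathcal M\ne\emptyset$ force $\eta\le1/2$. Since $\theta$ lies in the row space of $\mathbf X$, B6 gives

$$\lambda_r\|\theta\|\le\|\mathbf X\theta\|\le\sqrt n\,(K\|\theta\|+\tau_n).$$

Here $\|\theta\|>a_n$, and $\tau_n=o(a_n)$ because $\alpha_a<\eta$. Thus $\lambda_r=O(\sqrt n)$, and B1 gives $\eta\le1/2$. □

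**Remark 1.** Step 2 uses the selection rule only through $\mathbb P(\widehat{\mathcal M}\ne\mathcal M)\to0$, so any consistent rule may be used. Step 2 also covers the unthresholded center $xu$: take $\widehat{\mathcal M}=\mathcal M=\{1,\dots,p\}$ and $\tau_n=0$, with B6 imposed on this set.

**Remark 2.** For an oracle centered at $x\beta$, replace $Y_i-X_i\theta$ by $Y_i-X_i\beta$ in $Z_i$ and $S_i$, and let $\tau_n$ bound $|X_i(\beta-\theta_{\mathcal M})|$. The proof is otherwise unchanged. For a random training design, the conclusions hold unconditionally if the assumptions hold, with fixed constants, on a set of designs whose probability tends to one.

## 5 Examples

These examples are not part of the proof. The first three explain the form of the theorem, and the fourth shows why a uniform error bound is not enough. In all of them the data are i.i.d. from the linear model, the noise is standard normal and independent of the covariates, $N=n/2$, and $a_n=n^{-1/8}$.

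In Examples 1 and 2, let $X_i=(1,B_i)$ with $B_i\sim\text{Bernoulli}(1/2)$, and let $e_2=(0,1)^\top$. For almost every design sequence and all large $n$, we have $\theta=\beta$, and C1, C2 and B1–B6 hold with

$$\eta=c_a=\tfrac12,\qquad\alpha_\theta=\alpha_p=\tfrac14,\qquad m=2,\qquad\delta=\tfrac35,\qquad\mathcal M=\{1\}.$$

Both examples rest on one calculation. Suppose that the fitted coefficient vector equals $\theta-d_n\{e_2+o_p(1)\}$, where $d_n\to0$ and $\sqrt n\,d_n^2\to\infty$. With $\varphi$ the standard normal density, Taylor's formula gives

$$\mathbb P(|\epsilon_1+d|\le t)=F(t)-t\varphi(t)d^2+O(d^4).$$

For any fixed $A>0$, the fraction of calibration scores that are at most $q+An^{-1/2}$ is therefore

$$1-\alpha-\{q\varphi(q)/2+o_p(1)\}d_n^2+O_p(n^{-1/2}).$$

This is below $1-\alpha$ with probability tending to one. Hence $\sqrt n\,(R_{(k)}-q)\to\infty$ in probability, and (1.1) fails.

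**Example 1 (discarded coefficients).** Take $\beta=(1,a_n/2)^\top$ and $h_n=1$. Lemma 1 and Step 1 give $u_{\widehat{\mathcal M}}=\theta-(a_n/2)e_2+O_p(n^{-1/2})$. The calculation applies with $d_n=\tau_n=n^{-1/8}/2$. Thus (1.1) requires some condition on the discarded coefficients beyond B1–B6.

**Example 2 (thresholding before the correction).** Take $\beta=(n^{1/4},0)^\top$ and $h_n=n^{3/5}$, so that $\tau_n=0$. By the law of large numbers,

$$\mathbf H=n^{-2/5}\left\{\begin{pmatrix}4&-4\\-4&8\end{pmatrix}+o(1)\right\}.$$

Hence $\widehat\theta_2=\{4+o_p(1)\}n^{-3/20}=o_p(a_n)$. With probability tending to one, thresholding $\widehat\theta$ removes exactly its second coordinate. Correcting afterwards gives

$$(\mathbf I+\mathbf H)(\widehat\theta-\widehat\theta_2e_2)=u-\widehat\theta_2(\mathbf I+\mathbf H)e_2.$$

Since $u=\theta+O_p(n^{-1/2})$, the calculation applies with $d_n=4n^{-3/20}$.

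**Example 3 (no signal and $\eta>1/2$).** Take $p=1$, $X_i=\sqrt n$, $\beta=0$ and $h_n=1$. The assumptions hold with $\eta=1$, $\mathcal M=\emptyset$ and $\tau_n=0$. With probability tending to one, the scores are the $|\epsilon_i|$. By the central limit theorem for sample quantiles, $\sqrt n\,(R_{(k)}-q)$ has a nondegenerate normal limit. The width error is therefore not $O_p(n^{-1})$.

**Example 4 (the largest prediction error).** Let $X_i$ be uniform on the standard basis of $\mathbb R^p$, with $p=\lfloor\sqrt n\rfloor$, $\beta=(1,\dots,1)^\top$ and $h_n=1$. With probability tending to one, every basis vector occurs between $\sqrt n/4$ and $\sqrt n$ times in each half of the sample. The assumptions then hold with $\eta=\alpha_\theta=1/4$, $\alpha_p=1/2$, $m=8$, $\delta=0$ and $\tau_n=0$.

Given the design, the coordinates of $u-\theta$ are independent and normal, with means $O(n^{-1})$ and standard deviations of order $n^{-1/4}$. The largest prediction error on the calibration set is therefore of order $n^{-1/4}\sqrt{\log n}$. The theorem nevertheless gives a width error of $O_p(n^{-1/4})$.

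## Bibliography

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics 35*(2), 608–633.

Das, S., B. Yaghooti, T. A. Kuffner, and S. N. Lahiri (2026). On optimal data splitting for split conformal prediction. arXiv:2606.31600.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*(523), 1094–1111.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*(2), 812–831.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications 5*(3), 302–305.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression, with supplementary material. *Statistica Sinica*. doi:10.5705/ss.202025.0383.

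Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*(3), 1401–1422.
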